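# Revenue Monotonicity of Core-Selecting Payment Rules in Single-Minded Auctions: A Characterization by Conflict Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a core-selecting combinatorial auction, the seller can sometimes earn more by excluding a bidder. For known single-minded bidders, we determine exactly which conflict graphs allow this under minimum-revenue payment rules. The minimum core revenue is monotone in the bids if and only if the conflict graph has no induced bull, no induced five-cycle with a pendant vertex, and no induced odd cycle of length at least seven. We call such graphs *tame*. They are also exactly the graphs on which the core utilities always form a polymatroid, and exactly those on which all bidder-optimal core points always yield the same revenue. We then show that the tame graphs form the largest class closed under substitution on which the VCG-nearest payment rule is non-decreasing. Finally, tame graphs can be recognized in polynomial time, and on them the winners and the VCG-nearest payments can be computed in polynomial time.

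## 1 Introduction

Combinatorial auctions (CAs) sell several goods at once to bidders who want bundles of them. Many CAs charge payments in the *core*, so that no group of bidders has offered the seller a better deal. Usually the payments are *bidder-optimal*: no winner's payment can be lowered without leaving the core. The VCG-nearest (VN) rule [9] goes further and chooses a core point of minimum revenue.

A seller would expect more bidders and higher bids to bring at least as much revenue. Lamy [15] discovered that this can fail with only three goods. Table 1 shows such a failure.

| Bidder | 1 | 2 | 3 | 4 | 5 | Revenue |
|---|---|---|---|---|---|---|
| Bundle | $\{A\}$ | $\{B\}$ | $\{C\}$ | $\{A,B\}$ | $\{B,C\}$ | |
| Bid | 7 | 7 | 7 | 6 | 6 | |
| VN payment | 0 | 6 | 0 | 0 | 0 | 6 |
| Another bidder-optimal payment | 6 | 0 | 6 | 0 | 0 | 12 |
| VN payment without bidder 2 | 6 | – | 6 | 0 | 0 | 12 |

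*Table 1: Bidders 1, 2 and 3 win, subject to the core constraints $p_1+p_2\ge6$ and $p_2+p_3\ge6$. Excluding bidder 2 doubles the VN revenue.*

The failure depends on a conflict between two losers. Split $B$ into two goods, let bidder 2 want both, and let bidders 4 and 5 want different ones. Bidders 4 and 5 can now make a joint offer, which adds the constraint $p_1+p_2+p_3\ge12$. Every bidder-optimal point then yields 12, with or without bidder 2.

Fritsch, Lee, Meier, Wang and Wattenhofer [12] describe a single-minded CA by its *conflict graph*, in which two bidders are adjacent if their bundles overlap. Splitting $B$ deletes one edge of this graph. This suggests a question: on which conflict graphs is the seller safe from such failures, whatever the bids?

Our main result is a complete answer (Theorem 5.2). The minimum core revenue is monotone exactly on the *tame* graphs, which are defined by two small forbidden induced subgraphs and the long odd cycles. On a tame graph the core utilities form a polymatroid, so all bidder-optimal rules collect the same revenue at the same bids. On any other graph, duplicating one suitable bidder gives an auction in which no bidder-optimal rule is revenue-monotone (Theorem 5.3).

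Second, we study the *non-decreasing* property, which says that a winner cannot pay less by bidding more. It holds for VN on all tame graphs. Among graph classes closed under substitution, that is, under replacing a bidder by an auction from the class, the tame graphs are the largest with this property (Theorems 6.1 and 6.2).

Finally, we give polynomial-time algorithms to recognize tame graphs and to run the VN auction on them (Theorem 7.2).

## 2 Related Work

Day and Milgrom [10] argued that minimum-revenue core-selecting auctions are revenue-monotone. Lamy [15] showed that, for general preferences over at least three goods, no bidder-optimal core-selecting auction is. He also proved that monotonicity holds with two goods or with a submodular coalitional value function. Beck and Ott [2] studied revenue-monotone core selection more generally, and Rastegari et al. [18] proved an impossibility result for dominant-strategy mechanisms.

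For known single-minded bidders, Sano [19] showed that the VCG outcome always lies in the core if and only if rivalry is transitive. In graph terms, the conflict graph must be a disjoint union of cliques. Markakis and Tsikiridis [16] studied how the core reacts to a change in one bid, and found non-decreasing minimum-revenue rules. Conflict graphs were used to generate core constraints by Bünz et al. [5]. Niazadeh et al. [17] compute approximately bidder-optimal points from a winner determination oracle.

Bosshard et al. [3] showed that VN is not non-decreasing in general. Fritsch et al. [12] proved that it is non-decreasing under a single effective core constraint. They showed that this covers complete multipartite graphs and graphs without three independent vertices, and they separately treated auctions with at most three winners. Abhishek and Hajek [1] proved that in star networks the VN payment of the central bidder grows no faster than that bidder's bid.

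Our contribution is an exact boundary. For revenue monotonicity, we replace sufficient conditions and counterexamples by a characterization of the conflict graphs. The resulting class contains Sano's graphs, the two graph classes of [12] with a single effective core constraint, and all bipartite graphs. The new step is a graph lemma that lets us uncross core constraints (Lemma 4.3). The polymatroid tools applied afterwards are classical [11, 13]. Our winner determination algorithm follows the approach of Brandstädt and Mosca [4] for graphs with no bull and no odd hole.

## 3 Formal Model

### 3.1 Combinatorial Auctions

Each bidder $i$ in a finite set $N$ wants one known, nonempty bundle and bids $b_i\ge0$ for it. The conflict graph $G$ has vertex set $N$ and joins bidders whose bundles intersect. Every graph arises in this way [12]. For a vector $z$ and a set $S$, we write $z(S)=\sum_{i\in S}z_i$, and $z_S$ for the restriction of $z$ to $S$.

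### 3.2 Winner Determination

For $L\subseteq N$, let $\omega(L)$ be the largest value of $b(I)$ over independent sets $I\subseteq L$. An independent set $W$ is *efficient* if $b(W)=\omega(N)$. The auction chooses an efficient set $W$ of winners. Losers pay nothing.

### 3.3 Payment Functions

**Definition 3.1 (Core).** The core consists of all $p\in\mathbb R^W$ with $p\le b_W$ and
$$p(W\setminus L)\ge\omega(L)-b(W\cap L)\qquad\text{for all }L\subseteq N.$$
Its coordinatewise minimal points are *bidder-optimal*. A *bidder-optimal rule* always selects such a point. The minimum of $p(W)$ over the core is denoted $R(b)$.

**Definition 3.2 (VCG and VN).** The VCG payment of a winner $j$ is $p^V_j=\omega(N\setminus\{j\})-b(W\setminus\{j\})$. The VN payment is the core point of revenue $R(b)$ that is closest to $p^V$ in Euclidean distance.

**Definition 3.3 (Monotonicity).** A rule is *revenue-monotone* on $G$ if its revenue at $b'$ is at least its revenue at $b$ whenever $b'\ge b$. It is *non-decreasing* on $G$ if, with the efficient set held fixed, raising one bid never lowers that bidder's payment.

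Define the reported utilities by $u_j=b_j-p_j$ for winners and $u_j=0$ for losers. In these coordinates the core is
$$U(b)=\{u\in\mathbb R^N_{\ge0}: u(S)\le\omega(N)-\omega(N\setminus S)\text{ for all }S\subseteq N\},$$
and the revenue is $\omega(N)-u(N)$. This form shows three things.

- Neither $U(b)$ nor $R(b)$ depends on how ties between efficient sets are broken.
- The VCG utility $u^V_j=\omega(N)-\omega(N\setminus\{j\})$ is the maximum of $u_j$ over $U(b)$.
- A bid of zero has the same effect as removing the bidder. Hence a counterexample on an induced subgraph of $G$ gives one on $G$, as observed in [12].

We also need the following standard description of the core (see, e.g., [1]). Fix an independent set $W$. An *offer* is an independent set $T\subseteq N\setminus W$, possibly empty. Let $\Gamma(T)$ be the set of its neighbors in $W$, and put
$$D=\{p\in\mathbb R^W_{\ge0}: p(\Gamma(T))\ge b(T)\text{ for every offer }T\}.$$
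The set $D$ is closed upwards and does not depend on the bids in $W$.

**Lemma 3.4.** *The set $W$ is efficient if and only if $b_W\in D$. In that case:*

1. *The core is $\{p\in D:p\le b_W\}$. Its bidder-optimal points are the minimal points of $D$ that lie below $b_W$.*
2. *We have $p^V_j=\max_T\,[\,b(T)-b(\Gamma(T)\setminus\{j\})\,]$, where $T$ ranges over offers. This is the least value to which $b_j$ can be lowered while keeping $b_W$ in $D$.*

*Proof.* An independent set whose part outside $W$ is $T$ lies in the independent set $T\cup(W\setminus\Gamma(T))$. This gives the efficiency criterion and, after deleting $j$, part 2.

The core constraints for $L=T\cup(W\setminus\Gamma(T))$ and $L=W\setminus\{j\}$ imply $p\in D$. Conversely, let $p\in D$ with $p\le b_W$, and let $I\subseteq L$ attain $\omega(L)$. Put $T=I\setminus W$ and $K=(W\cap L)\setminus I$. Since $\Gamma(T)\subseteq(W\setminus L)\cup K$,
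$$\omega(L)-b(W\cap L)=b(T)-b(K)\le p(\Gamma(T))-p(K)\le p(W\setminus L).$$
So $p$ is in the core. The description of the bidder-optimal points follows. ∎

A *polymatroid* is a set $\{u\ge0:u(S)\le g(S)\text{ for all }S\}$, where $g$ is nonnegative and submodular and $g(\emptyset)=0$. We use the following facts of Edmonds [11]. For each $S$, all maximal vectors among those of the polymatroid supported on $S$ have the same sum $\rho(S)$. The function $\rho$ is submodular and defines the same polymatroid.

## 4 Tame Graphs and Their Core Constraints

The *bull* is a triangle with pendant vertices attached to two different corners. It is the conflict graph of Table 1. The *5-pan* is a five-cycle with one pendant vertex.

**Definition 4.1.** The *obstructions* are the bull, the 5-pan, and the cycles $C_7,C_9,C_{11},\dots$ A graph is *tame* if it has no obstruction as an induced subgraph.

Every obstruction contains an odd cycle, an induced four-vertex path, and three independent vertices. So a graph lacking any one of these is tame. This covers bipartite graphs, complete multipartite graphs, and auctions in which any two bundles are nested or disjoint. Bull-free perfect graphs are tame as well.

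To *substitute* a graph $G'$ for a vertex $v$ of $G$, replace $v$ by a copy of $G'$ and join every vertex of the copy to every former neighbor of $v$. A vertex set $M$ with $1<|M|<|N|$ is *homogeneous* if every vertex outside $M$ is adjacent to all of $M$ or to none of it.

**Lemma 4.2.** *Substituting a tame graph into a tame graph gives a tame graph.*

*Proof.* No obstruction has a homogeneous set. So an induced obstruction either lies inside the copy of $G'$ or meets it in at most one vertex. In the second case it also occurs in $G$. ∎

The next lemma shows that in a tame graph, two overlapping connected offers can be recombined.

**Lemma 4.3.** *Let $G$ be tame and $W$ independent. For $k=1,2$, let $T_k$ be an offer with $\Gamma(T_k)\subseteq S_k\subseteq W$ such that $G_k=G[S_k\cup T_k]$ is connected. Suppose that $S_1$ and $S_2$ intersect and neither contains the other. Let $X$ be the set of vertices of $T_1$ with a neighbor in $S_1\setminus S_2$.*

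*Then $X\cap T_2=\emptyset$, the set $T_2\cup X$ is independent, and $G[S_1\cup S_2\cup T_2\cup X]$ is connected.*

*Proof.* Put $A=S_1\setminus S_2$ and fix $c\in S_2\setminus S_1$. No vertex of $A$ has a neighbor in $G_2$. In particular, $X\cap T_2=\emptyset$. No vertex of $X$ is adjacent to $c$. The graph $G_2$ is bipartite with sides $S_2$ and $T_2$.

Let $X_S$ and $X_T$ be the sets of vertices of $X$ with a neighbor in $S_2$ and in $T_2$, respectively. To prove independence, we must show that $X_T$ is empty.

**1st step: every vertex of $A\cup X$ is joined to $X_S$ by a path in $G[A\cup X]$.** Follow a path in $G_1$ from the vertex towards $S_1\cap S_2$, and stop just before it first enters that set. Every vertex of $S_1$ visited lies in $A$. Every vertex of $T_1$ visited is either the starting vertex or follows a vertex of $A$, so it lies in $X$. The last vertex lies in $X_S$. This also proves the connectivity claim of the lemma.

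**2nd step: $X_S\cap X_T=\emptyset$.** Suppose $x$ lies in both sets, and let $a\in A$ be a neighbor of $x$. Take a shortest path $P$ in $G_2$ from a neighbor of $x$ in $S_2$ to a neighbor of $x$ in $T_2$. It is induced, has odd length, and has no interior vertex adjacent to $x$.

If $P$ has length at least 5, then $P$ and $x$ induce an odd cycle of length at least 7. If it has length 3, then $P$, $x$ and $a$ induce a 5-pan. So $P$ is a single edge.

Call an edge of $G_2$ *covered* if $x$ is adjacent to both of its ends. Let $vw$ be covered, and let $wz$ be another edge of $G_2$. Then $z$ is not adjacent to $v$, because $G_2$ is bipartite. If $z$ were not adjacent to $x$, the triangle $xvw$ with pendants $a$ and $z$ would be a bull. So $wz$ is covered.

Since $P$ is covered and $G_2$ is connected, every edge of $G_2$ is covered. Then $x$ is adjacent to $c$, a contradiction.

**3rd step: $X_T=\emptyset$.** Suppose otherwise. By the first step there is a path in $G[A\cup X]$ from $X_S$ to $X_T$. Let $Q$ be a shortest one, with ends $x\in X_S$ and $x'\in X_T$. It is induced and alternates between $X$ and $A$, so its length is even. By the second step, its length is at least 2. By minimality, no interior vertex of $Q$ has a neighbor in $G_2$.

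Let $P$ be a shortest path in $G_2$ from a neighbor of $x$ to a neighbor of $x'$. By the second step it starts in $S_2$ and ends in $T_2$, so its length is odd. Together, $P$ and $Q$ induce an odd cycle of length at least 5. As $G$ is tame, the length is exactly 5. Thus $Q=xax'$ for some $a\in A$, and $P$ is a single edge.

Now call an edge $st$ of $G_2$, with $s\in S_2$ and $t\in T_2$, *covered* if $s$ is adjacent to $x$ and $t$ is adjacent to $x'$. For such an edge, $x,a,x',t,s$ induce a five-cycle.

- If $st'$ is another edge of $G_2$, then $t'$ is adjacent to none of $x,a,t$. It must be adjacent to $x'$, or we obtain a 5-pan.
- If $s't$ is another edge of $G_2$, then $s'$ is adjacent to none of $x',a,s$. It must be adjacent to $x$ for the same reason.

Again every edge of $G_2$ is covered, so $x$ is adjacent to $c$. This contradiction completes the proof. ∎

Fix bids and an efficient set $W$. For $S\subseteq W$, define
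$$F(S)=\max\Big\{\sum_k b(T_k): T_1,T_2,\dots\text{ are offers and the }\Gamma(T_k)\text{ are disjoint subsets of }S\Big\}.$$
Offers with $\Gamma(T)=\emptyset$ have value zero by efficiency. So $F$ is finite, nonnegative and monotone, and $F(\emptyset)=0$. It does not depend on the winning bids, and
$$D=\{p: p(S)\ge F(S)\text{ for all }S\subseteq W\}.$$
Call $S$ *tight* at $p\in D$ if $p(S)=F(S)$. Since $F$ is superadditive on disjoint sets, a disjoint union of tight sets is tight.

**Lemma 4.4.** *If $G$ is tame, then $F$ is supermodular, and every bidder-optimal core point has revenue $F(W)$.*

*Proof.* Fix $p\in D$. We first show that every union of tight sets is tight.

Call a nonempty set $S\subseteq W$ a *block* if there is an offer $T$ such that $\Gamma(T)\subseteq S$, the graph $G[S\cup T]$ is connected, and $p(S)=b(T)$. Every block is tight.

Every tight set $S$ is a disjoint union of blocks. To see this, take offers attaining $F(S)$. Split each $T_k$ along the components of $G[T_k\cup\Gamma(T_k)]$, and discard the pieces with no neighbor in $W$. For the resulting offers,
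$$p(S)=\sum_kb(T_k)\le\sum_kp(\Gamma(T_k))\le p(S).$$
So each $\Gamma(T_k)$ is a block. Each remaining $j\in S$ has $p_j=0$, so $\{j\}$ is a block with the empty offer.

Next, the union of two intersecting blocks $S_1,S_2$ is a block. This is clear if they are nested. Otherwise, apply Lemma 4.3 to their offers $T_1,T_2$. Both $T_2\cup X$ and $T_1\setminus X$ are offers, with neighborhoods in $S_1\cup S_2$ and $S_1\cap S_2$, respectively. Hence
$$b(T_2\cup X)\le p(S_1\cup S_2),\qquad b(T_1\setminus X)\le p(S_1\cap S_2).$$
The left sides sum to $b(T_1)+b(T_2)$, and the right sides sum to $p(S_1)+p(S_2)$. These sums are equal, so both inequalities are equalities. With the connectivity from Lemma 4.3, this makes $S_1\cup S_2$ a block.

A union of tight sets is a union of blocks. Merging intersecting blocks makes this a disjoint union, so it is tight.

To prove supermodularity, let $S,S'\subseteq W$. Order $W$ so that $S\cap S'$ and $S\cup S'$ are initial segments. Start with all coordinates larger than $F(W)$, and lower them in this order, each as far as $D$ permits. When coordinate $j$ stops, it lies in a tight set. That set contains no unprocessed coordinate, since those exceed $F(W)$, so it stays tight. At the final point $p$, every initial segment is therefore a union of tight sets, and is tight. Thus
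$$F(S\cap S')+F(S\cup S')=p(S)+p(S')\ge F(S)+F(S').$$

Finally, a bidder-optimal point is minimal in $D$. Every winner then lies in a tight set, so $W$ is tight. ∎

## 5 Revenue Monotonicity

We now show that every obstruction can reproduce the two core constraints of Table 1. Start from the path
$$y_0\,w_1\,y_1\,w_2\,y_2\cdots w_k\,y_k.$$
Table 2 builds each obstruction from this path and assigns it a vector $\eta\in\{0,1\}^k$. We write $\sigma=\sum_j\eta_j$.

| Obstruction | $k$ | Deleted vertices | Added edge | $\eta$ |
|---|---|---|---|---|
| Bull | $3$ | $y_0,y_3$ | $y_1y_2$ | $(0,0,0)$ |
| 5-pan | $3$ | $y_3$ | $y_0y_2$ | $(1,0,0)$ |
| $C_{2k+1}$ | $\ge3$ | none | $y_0y_k$ | $(1,0,1,\dots,1)$ |

*Table 2: A common labeling of the obstructions.*

**Lemma 5.1.** *Let $\tau>0$ and $m_1,m_2,m_3\ge0$ satisfy $m_1+m_2\ge\tau$ and $m_2+m_3\ge\tau$. Put $m_j=0$ for $j\ge4$. In an obstruction, let every $y_j$ bid $\tau$ and every $w_j$ bid $\tau\eta_j+m_j$. Then $W=\{w_1,\dots,w_k\}$ is efficient, and the core utilities of the winners are described by*
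$$0\le u_j\le m_j,\qquad u_1+u_2\le m_1+m_2-\tau,\qquad u_2+u_3\le m_2+m_3-\tau.$$

*Proof.* Write $p=\tau\eta+q$, and suppose $q_j\le0$ for $j\ge4$. We claim that $p\in D$ if and only if
$$q\ge0,\qquad q_1+q_2\ge\tau,\qquad q_2+q_3\ge\tau.\tag{1}$$
By Lemma 3.4, taking $q=m$ then gives efficiency, and substituting $u=m-q$ gives the core.

**1st case: the bull.** The only nonempty offers are $\{y_1\}$ and $\{y_2\}$. Together with $p\ge0$, they give (1).

**2nd case: the 5-pan.** The offers $\{y_0\}$, $\{y_0,y_1\}$ and $\{y_2\}$ give $p_1\ge\tau$, $p_1+p_2\ge2\tau$ and $p_2+p_3\ge\tau$. Together with $p\ge0$, this is (1). The constraints of the remaining offers $\{y_1\}$ and $\{y_1,y_2\}$ follow from these.

**3rd case: an odd cycle.** The offers $\{y_0\}$ and $\{y_0,y_1\}$ give $p_1\ge\tau$ and $p_1+p_2\ge2\tau$. For $2\le j\le k$, the offer $\{y_j,\dots,y_k\}$ gives $p_j+\dots+p_k\ge(k-j+1)\tau$. Since $p_j\le\tau$ for $j\ge4$, these imply $p_j=\tau$ for $j\ge4$, as well as $p_3\ge\tau$ and $p_2+p_3\ge2\tau$. With $p_2\ge0$, we obtain (1).

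Conversely, assume (1). Every set of consecutive winners other than $\{w_2\}$ then pays at least $\tau$ times its size. Split an offer into maximal runs of consecutive $y_j$. No run contains both $y_0$ and $y_k$. So the neighborhoods of the runs are disjoint sets of consecutive winners, each at least as large as its run. None of them equals $\{w_2\}$. Hence the offer's constraint holds. ∎

In particular, each obstruction admits two effective core constraints. So any graph on which every allocation has a single effective core constraint, in the sense of [12], is tame.

**Theorem 5.2.** *For a single-minded CA with conflict graph $G$, the following are equivalent.*

- *(a) $G$ is tame.*
- *(b) For all bids $b$, the set $U(b)$ is a polymatroid.*
- *(c) For all bids, all bidder-optimal core points have the same revenue.*
- *(d) Raising the bid of a winner never changes $R$.*
- *(e) $R(b')\ge R(b)$ whenever $b'\ge b$.*
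- *(f) Excluding one bidder never increases $R$.*

*Proof.* (a)⇒(b). The set $U(b)$ consists of all $u\ge0$ with $u(S)\le b(S\cap W)-F(S\cap W)$ for all $S\subseteq N$. The right side is nonnegative because $b_W\in D$. It is submodular by Lemma 4.4.

(b)⇒(c). Bidder-optimal points correspond to the maximal vectors of $U(b)$, and these have equal sums.

(c)⇒(d). Raising a winning bid keeps $W$ efficient and leaves $D$ unchanged. By Lemma 3.4, a bidder-optimal point stays bidder-optimal. By (c), its revenue equals $R$ both before and after the change.

(d)⇒(e). It suffices to raise one bid $b_i$. Let $L$ be the set of bidders other than $i$ and its neighbors, and put $\theta=\omega(N\setminus\{i\})-\omega(L)$. For $b_i\le\theta$, one fixed set not containing $i$ is efficient. In this range, raising $b_i$ only tightens the constraints defining $D$, so $R$ does not decrease. For $b_i\ge\theta$, bidder $i$ belongs to an efficient set, so $R$ is constant by (d).

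(e)⇒(f). Excluding a bidder amounts to lowering that bid to zero.

(f)⇒(a). Suppose $G$ contains an obstruction, and let all bidders outside it bid zero. Apply Lemma 5.1 with $\tau=1$. For $(m_1,m_2,m_3)=(1,1,1)$, the welfare is $\sigma+3$ and the largest total utility is 2. So $R=\sigma+1$. Since $\eta_2=0$, excluding $w_2$ corresponds to $(m_1,m_2,m_3)=(1,0,1)$. Now the welfare is $\sigma+2$ and all utilities are zero. So $R=\sigma+2$, which contradicts (f). ∎

Choosing a different bidder-optimal rule does not avoid the obstructions, provided two bidders may want the same bundle. We state this for a seller who permits bids only on a fixed *menu* of nonempty bundles. The graph of a menu has one vertex per bundle and joins intersecting bundles.

**Theorem 5.3.** *If the graph of a menu is tame, then every bidder-optimal rule is revenue-monotone for every set of single-minded bidders with bundles from the menu. Otherwise, there is such a set of bidders, with only one bundle requested twice, for which no bidder-optimal rule is revenue-monotone.*

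*Proof.* The conflict graph of the bidders arises from an induced subgraph of the menu's graph by substituting cliques. So the first claim follows from Lemma 4.2 and parts (c) and (e) of Theorem 5.2.

For the second claim, take one bidder for each vertex of an obstruction. Add a bidder $w_2'$ with the same bundle as $w_2$. Use Lemma 5.1 with $\tau=m_1=m_3=1$. If $w_2$ and $w_2'$ both bid 0, the core is a single point with revenue $\sigma+2$.

Now let both bid 1. An offer containing $w_2'$ contains no other neighbor of $w_2$. Its constraint is therefore the sum of $p_2\ge1$ and an old constraint. So $W$ remains efficient, and the core is given by $0\le u_1,u_3\le1$, with all other utilities zero. Its only bidder-optimal point has revenue $\sigma+1$. ∎

The menu of all bundles of two goods is tame, while that of three goods contains a bull. For single-minded bidders, Theorem 5.3 thus recovers Lamy's threshold and decides every other menu as well.

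## 6 The Non-decreasing Property of the VN Payment Rule

On a tame graph, raising a winning bid only redistributes a fixed revenue among the winners. We now bound its effect on the bidder who raised the bid.

**Theorem 6.1.** *Suppose the conflict graph is tame and a winner $i$ raises their bid by $\delta\ge0$. Then the VN payments $p$ before and $p'$ after the change satisfy*
$$p_i\le p_i'\le p_i+\delta.$$
*In particular, VN is non-decreasing on tame graphs.*

*Proof.* Let $b$ and $b'$ be the two bid profiles, and put $B=\{z\in D:z(W)=F(W)\}$. By Lemma 4.4, the two minimum-revenue cores are $\{z\in B:z\le b_W\}$ and $\{z\in B:z\le b'_W\}$. Let $r$ and $r'$ be the two VCG payment vectors. Lemma 3.4 gives
$$r_i'=r_i,\qquad r_j-\delta\le r_j'\le r_j\quad\text{for }j\ne i.\tag{2}$$

We use the classical exchange property of $B$. If $z,z'\in B$ and $z'_i<z_i$, then there is a $j$ with $z'_j>z_j$ such that
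$$z+\varepsilon(e_j-e_i)\in B\quad\text{and}\quad z'+\varepsilon(e_i-e_j)\in B\qquad\text{for small }\varepsilon>0,\tag{3}$$
where $e_i,e_j$ are unit vectors.

For completeness, here is the proof. By supermodularity, tight sets are closed under union and intersection. Let $S$ be the smallest set tight at $z$ that contains $i$. Let $S'$ be the largest set tight at $z'$ that avoids $i$. Then
$$z(S\setminus S')\le F(S)-F(S\cap S')\le F(S\cup S')-F(S')\le z'(S\setminus S').$$
Since $i\in S\setminus S'$, some $j\in S\setminus S'$ has $z'_j>z_j$. By the choice of $S$ and $S'$, neither move in (3) lowers the payment of a tight set. This proves (3).

**1st case: $p_i'<p_i$.** Apply (3) with $z=p$ and $z'=p'$. Both moves respect the bids, because $p_j<p_j'\le b_j$ and $p_i'<p_i\le b_i'$. Neither move can reduce the distance to the respective VCG point. Hence $p_j-r_j\ge p_i-r_i$ and $p_i'-r_i'\ge p_j'-r_j'$. With (2), we get
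$$p_i'-r_i\ge p_j'-r_j'>p_j-r_j\ge p_i-r_i,$$
a contradiction.

**2nd case: $p_i'>p_i+\delta$.** Apply (3) with $z=p'$ and $z'=p$, which gives $p_j'<p_j$. Both moves respect the bids, because $p_j'<p_j\le b_j$ and $p_i<p_i'-\delta\le b_i$. Optimality and (2) now give
$$p_i'-r_i\le p_j'-r_j'<p_j-r_j+\delta\le p_i-r_i+\delta,$$
again a contradiction. ∎

For an individual graph, tameness is not necessary: VN is non-decreasing on the bull [12]. It does become necessary when auctions can be nested inside each other.

**Theorem 6.2.** *Let $\mathcal G$ be a class of graphs closed under substitution. VN is non-decreasing on every graph in $\mathcal G$ if and only if every graph in $\mathcal G$ is tame.*

*Proof.* One direction is Theorem 6.1. For the other, suppose that $G\in\mathcal G$ contains an obstruction $H$. Substitute a copy of $H$ for the vertex $w_1$ of $H$. Add an isolated vertex, and then a vertex adjacent to all others. Call the result $H^*$.

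The last two operations are substitutions into a non-edge and into an edge, both of which are induced subgraphs of $G$. So $H^*$ is an induced subgraph of a member of $\mathcal G$. Appendix A gives bids on $H^*$ for which a winner who raises their bid from 60 to 66 lowers their VN payment from 57 to 56. ∎

## 7 Computing Winners and Payments

An *odd hole* is an induced odd cycle of length at least 5, and an *odd antihole* is an induced complement of such a cycle. We use the following published results.

- A graph is perfect if and only if it has no odd hole and no odd antihole [6].
- Suppose a bull-free graph has an odd hole or odd antihole $Z$, a vertex outside $Z$ adjacent to all of $Z$, and a vertex outside $Z$ adjacent to none of $Z$. Then it has a homogeneous set [7].
- For each fixed $\ell$, an odd hole of length at least $\ell$ can be detected in polynomial time [8].
- Maximum-weight independent sets in perfect graphs, and minimizers of submodular functions, can be found in polynomial time [14].
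- The minimum-norm point of the base polytope $\{u:u(S)\le g(S)\text{ for all }S,\ u(N)=g(N)\}$ of a submodular function $g$ can be found with polynomially many submodular minimizations [13].

**Lemma 7.1.** *Let $G$ be a connected tame graph without a homogeneous set. Deleting any vertex $v$ together with its neighbors leaves a perfect graph.*

*Proof.* Suppose not. Since $G$ is tame and $C_5$ is its own complement, the remaining graph has an odd antihole $Z$. Write its vertices as $d_i$, with indices modulo $\ell\ge5$, so that exactly the consecutive pairs are nonadjacent.

On a shortest path from $v$ to $Z$, let $y$ and $z$ be the vertices at distance 2 and 1 from $Z$. Put $J=\{i:d_i\text{ is adjacent to }z\}$. By [7], $z$ is not adjacent to all of $Z$. So we may assume $0\notin J$ and $1\in J$.

If some $i\in J$ lies outside $\{-1,1,2\}$, the triangle $zd_1d_i$ with pendants $y,d_0$ is a bull. So $J\subseteq\{-1,1,2\}$. If $J=\{-1,1\}$, the triangle $zd_1d_{-1}$ with pendants $y,d_2$ is a bull. So $J$ is $\{1\}$, $\{1,2\}$ or $\{-1,1,2\}$.

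**1st case: $\ell=5$.** If $J=\{1\}$, then $Z$ and $z$ induce a 5-pan. Otherwise, the cycle $d_0d_2zd_1d_3$ with pendant $y$ is a 5-pan.

**2nd case: $\ell\ge7$.** If $-1\in J$, the triangle $zd_2d_{-1}$ with pendants $y,d_3$ is a bull. Otherwise, the triangle $d_{-1}d_1d_3$ with pendants $z,d_0$ is a bull.

Each case contradicts tameness. ∎

**Theorem 7.2.** *Tame graphs can be recognized in polynomial time. On a tame graph with rational bids, an efficient set and its VN payments can be computed in polynomial time. A minimum-revenue core point is obtained by going through the winners in any order and replacing each bid by its VCG payment in the current bid profile.*

*Proof.* For recognition, test all sets of five or six vertices, and apply [8] with $\ell=7$.

For winner determination, look for a homogeneous set $M$. This takes polynomial time: start from each pair of vertices, and repeatedly add vertices adjacent to some but not all of the current set. If $M$ exists, solve the problem on $G[M]$, shrink $M$ to one vertex with bid $\omega(M)$, and continue. Both graphs are induced subgraphs of $G$, and their orders sum to $|N|+1$. So the recursion ends in at most $|N|$ tame graphs without homogeneous sets.

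Each of these graphs has at most two vertices or is connected. In the connected case, try every vertex $v$ as a winner, and optimize over its non-neighbors using Lemma 7.1 and [14].

Now keep $W$ fixed. By Lemma 3.4, each replacement of a bid by its current VCG payment lowers one coordinate as far as $D$ permits. Since $D$ is closed upwards, later replacements do not allow that coordinate to be lowered further. The final point is thus bidder-optimal, and it has minimum revenue by Theorem 5.2.

If we process only the winners in a set $S$, we obtain a maximal vector among those of $U(b)$ supported on $S$. This evaluates $\rho(S)$ in polynomial time. The minimum-revenue utilities form the base polytope of $\rho$. So if $u$ is the VN utility vector, then $u-u^V$ is the minimum-norm point of the base polytope of $S\mapsto\rho(S)-u^V(S)$. It can be found in polynomial time by [13, 14]. ∎

## 8 Conclusion

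For known single-minded bidders, the bull, the 5-pan and the odd cycles of length at least seven account for every failure of monotonicity of the minimum core revenue. Without them, the core utilities form a polymatroid, all bidder-optimal rules collect the same revenue at given bids, and VN is non-decreasing and efficiently computable. A seller can test a menu of bundles for these guarantees before any bids arrive.

Our characterization of revenue monotonicity holds graph by graph. For the non-decreasing property of VN, it holds for classes closed under substitution, and we have not classified the individual graphs.

## A Example from Section 6

Let $H$ be any obstruction, with $\eta$ and $\sigma$ as in Section 5. We define bids on $H^*$ for $\delta\in\{0,6\}$. Only one bid depends on $\delta$.

**The inner copy.** In the copy of $H$ that replaces $w_1$, use Lemma 5.1 with $\tau=60$ and $(m_1,m_2,m_3)=(8,60+\delta,8)$. Call its winners $w_1,w_2,w_3$ bidders 1, 2 and 3. Bidder 2 bids $60+\delta$. The winning bids in this copy sum to $z+\delta$, where $z=60\sigma+76$.

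**The outer copy.** Let $t$ solve $(2t-26)\eta_1+t=z$. Since $z\ge76$, we have $t\ge34$. Use Lemma 5.1 with $\tau=2t-26$ and $(m_1,m_2,m_3)=(t+\delta,t,t+6)$. The replaced vertex $w_1$ would bid $z+\delta$, which is exactly the sum of the inner winning bids. Call the outer $w_2$ and $w_3$ bidders 4 and 5.

**The two added vertices.** Bidder 6 is the vertex added first and bids 1. The last bidder conflicts with everyone. This bidder bids 45 less than the sum, at $\delta=0$, of the bids of bidder 6 and all the winners $w_j$ of both copies. That amount is positive because $z\ge76$.

An offer inside the inner copy gives an inner constraint. An offer inside the outer copy gives an outer constraint, with the total inner payment in place of the payment of $w_1$. An offer meeting both copies contains no outer neighbor of $w_1$, so its constraint is the sum of an inner and an outer one. The last bidder contributes one constraint, on the total payment.

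By Lemmas 3.4 and 5.1, the designated winners form an efficient set, and only bidders $1,\dots,6$ can have positive utility. After dropping redundant upper bounds, the core consists of all $u\ge0$ with
$$u_1\le8,\qquad u_3\le8,\qquad u_6\le1,$$
$$u_1+u_2\le8+\delta,\qquad u_2+u_3\le8+\delta,$$
$$u_1+u_2+u_3+u_4\le26+\delta,\qquad u_4+u_5\le32,$$
$$u_1+\dots+u_6\le45+\delta.$$

Maximizing each coordinate gives $u^V$. Table 3 lists $u^V$ and a feasible point $u$ for both values of $\delta$. Here $\mathbf 1_S$ is the indicator vector of $S$.

| $\delta$ | $u^V$ | $u$ | $u^V-u$ |
|---|---|---|---|
| 0 | $(8,8,8,26,32,1)$ | $(5,3,5,13,19,0)$ | $\mathbf 1_{\{1,\dots,6\}}+2\cdot\mathbf 1_{\{1,2\}}+2\cdot\mathbf 1_{\{2,3\}}+12\cdot\mathbf 1_{\{4,5\}}$ |
| 6 | $(8,14,8,32,32,1)$ | $(4,10,4,14,18,1)$ | $4\cdot\mathbf 1_{\{1,2,3,4\}}+14\cdot\mathbf 1_{\{4,5\}}$ |

*Table 3: The VN utilities, with certificates of optimality.*

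In each row, $u^V-u$ is a nonnegative combination of the outer normals of constraints that are tight at $u$. So $u$ is the point of the whole core closest to $u^V$. Its total utility is $45+\delta$, the largest possible, so it also has minimum revenue. It is therefore the VN point.

Bidder 2 pays $60-3=57$ when bidding 60, and $66-10=56$ when bidding 66.
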